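# The price of delay in event-triggered distributed optimization with ill-conditioned costs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how many broadcasts $N$ agents need to solve a convex optimization problem by a deadline $T$ when every message is delayed by $\wp$. The costs are smooth and strongly convex, with intrinsic dimension $r$ (for example, they are defined on $\mathbb R^r$) and condition number $\kappa\ge Nr^2$. The graph is any connected undirected graph, with diameter $D$ and connected domination number $\gamma$. We consider deterministic first-order protocols in the linear-span model, with synchronized clocks, free local computation and no limit on packet size. Up to logarithmic factors, the shortest feasible deadline is $rD\wp$, and beyond it the optimal number of events is
$$N+r\gamma+Nr^2\wp/T.$$
Time-triggered protocols need order $Nr$ events, so event triggering saves a factor $\min\{r,\,N/\gamma,\,T/(r\wp)\}$, again up to logarithms. On complete graphs, $\kappa\ge2r^2$ suffices and each packet carries one gradient. Randomizing the order of transmission removes the delay term from the upper bound.

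**Keywords:** multi-agent systems; event-triggered; distributed optimization; time delay; lower bounds

## 1. Introduction

In a distributed optimization problem (DOP), agents minimize the average of their private costs by exchanging messages. Event-triggered protocols aim to reduce the number of messages by letting an agent stay silent until its data have changed enough [1, 2]. Convergence under delay has been studied by passivity [3] and by contraction arguments [4]. Tang, Zhu and Pu [1] combined the two features in a proportional-integral protocol with a decaying threshold. Their results concern convergence and the absence of Zeno behavior. They leave open how much communication an event trigger can save in the presence of delay.

Delay works directly against that saving. One report often makes many others unnecessary, but the other agents learn this only $\wp$ later. If they all speak at once, events are wasted. If they take turns, time is wasted. This paper determines the exchange rate.

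Several lines of work are close to this question. Lazy gradient aggregation [5] and event-triggered gossip [6] give guarantees for particular triggers. The effect of delay on the information carried by an event was quantified in [7] for stabilization. Lower bounds on rounds or time appear in [8–10], but they do not count events. Woodworth and Srebro [11] bounded the number of component evaluations in finite-sum minimization. Their algorithm chooses whom to ask and pays for every answer, whereas an event-triggered agent can inspect its cost and remain silent for free. Trading time for messages is classical in leader election [12]. We know of no earlier matching bounds on time and events for event-triggered convex optimization.

The contributions are as follows.

(i) We prove that every deterministic span protocol satisfies $E\,T\ge Nh^2\wp/28$. Here $E$ is the worst-case number of events, and $h$ is of order $\min\{r,\sqrt\kappa\ln(1/\epsilon)\}$ for relative accuracy $\epsilon$. In sufficiently high ambient dimension the span restriction can be dropped.

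(ii) We give a trigger that converges after $\tilde O(r)$ collections of reports, however large $N$ is. Each collection may stop after any $\tilde O(N/r)$ triggered reports, regardless of who sent them.

(iii) For $\kappa\ge Nr^2$, we match the lower bounds on every connected graph up to logarithmic factors. For $\kappa$ much smaller than $r^2$ the lower bounds remain valid, but we do not match them in general.

Some ingredients are borrowed. The hard costs are Nesterov's chain [13], split among agents as in [8, 9]. Hiding a link among the agents who speak last comes from [11]. The protocol descends from the center-of-gravity method [14, 15] and from annealing [16]. Querying one summand per cutting-plane step is also known; see [17]. In particular, if delay is ignored, cutting planes applied to the $N$ epigraphs in $\mathbb R^{n+N}$ give $\tilde O(N+n)$ reports. That method needs as many successive selections of a speaker, which is too slow here. The random schedule adapts the geometric probabilities of [18].

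Section 2 fixes the model. Section 3 presents the protocol, the lower bounds and the trade-off. Section 4 gives an example, and Section 5 concludes.

**Notations:** $\|\cdot\|$ is the Euclidean norm and $P_{\mathcal U}$ is the orthogonal projection onto $\mathcal U$. The letters $c,C$ denote positive absolute constants. $\tilde O$ hides powers of $\Lambda=\ln(N\kappa/\epsilon)$.

## 2. Preliminaries

### 2.1. Graph theory

Let $\mathcal G$ be a connected undirected graph on $N\ge4$ agents, with diameter $D$. A set of agents is *dominating* if every other agent has a neighbor in it. The connected domination number $\gamma$ is the least size of a dominating set that induces a connected subgraph.

### 2.2. Problem formulation

The agents seek the minimizer $x^*$ of
$$f(x)=\frac1N\sum_{i=1}^Nf_i(x),\qquad x\in\mathbb R^n. \tag{2.1}$$
Write $f^*=f(x^*)$.

**Assumption 1:** Each $f_i$ is $\omega$-strongly convex with $\ell$-Lipschitz gradient, and $\kappa=\ell/\omega>1$. The convex functions $\phi_i(x)=f_i(x)-\frac\omega2\|x\|^2$ satisfy $\phi_i(x)=\phi_i(P_{\mathcal U}x)$ for one unknown subspace $\mathcal U$ of dimension at most $r$, where $2\le r\le n$.

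We call $r$ the intrinsic dimension. For $r=n$ the subspace condition is empty.

The agents have synchronized clocks. They know their identities, $\mathcal G$ and the parameters $\omega,\ell,r,\wp,T,\epsilon$, where $0<\epsilon\le1/10$. Agent $i$ holds an estimate $x_i(t)$ and accesses its cost through *queries* $x\mapsto(f_i(x),\nabla f_i(x))$. Local computation is free. An *event* is a broadcast of one packet, which reaches all neighbors after time $\wp$.

**Definition 1:** In a *deterministic protocol*, each agent's queries, estimates and broadcasts are causal functions of the clock, its query answers and the packets it has received, including their arrival times. An agent makes finitely many broadcasts in bounded time. The protocol is *time-triggered* if all broadcast times are fixed in advance.

**Definition 2:** The *known subspace* of an agent starts as $\{0\}$. It grows by each gradient the agent evaluates. When a packet arrives, it also grows by the sender's known subspace at the time of sending. In a *span protocol*, an agent's queries and estimates lie in its known subspace.

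**Definition 3:** A protocol *solves DOP (2.1) by time $T$ with $E$ events* if, for all costs satisfying Assumption 1, it makes at most $E$ broadcasts in $[0,T]$ and
$$\|x_i(T)-x^*\|\le\epsilon\|x^*\|\qquad\text{for every }i. \tag{2.2}$$

**Remark 1:** The span model is the usual one for decentralized lower bounds [8, 9]. It covers static, dynamic and adaptive triggers. It also covers protocols of the type in [1], when they start at the origin and their triggers use only data that have arrived. Some restriction is necessary in low dimension, since otherwise an agent could tabulate its whole cost and send it in one packet.

## 3. Main results

### 3.1. The event-triggered protocol

Set
$$\Gamma=\max\{1,r\ln\kappa\},\qquad P=\lceil\log_2(5\kappa^2/\epsilon^2)\rceil .$$
A *report* of agent $i$ at $z$ is the triple $(i,f_i(z),\nabla f_i(z))$. It determines the tangent plane of $\phi_i$ at $z$.

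Initially every agent reports at $0$. All agents then maintain the same lower model
$$F(x)=\frac\omega2\|x\|^2+\frac1N\sum_i\psi_i(x)\le f(x),$$
where $\psi_i$ is the maximum of the accepted tangent planes of $\phi_i$. Let $\delta_0=\|\nabla f(0)\|^2/(2\omega)$. If $\delta_0=0$, the agents output $0$.

Otherwise they run phases $p=0,\dots,P-1$, with threshold $\delta=2^{-p}\delta_0$ and temperature $\theta=\delta/\Gamma$. A phase repeats the following *sweep*.

1. All agents compute the probability density $\mu\propto e^{-F/\theta}$, its mean $z$, and the numbers $\mathbb E_\mu\psi_i$.

2. Agent $i$ queries its cost at $z$. It is *armed* if
$$e_i:=\phi_i(z)-\mathbb E_\mu\psi_i>\delta. \tag{3.1}$$

3. Armed agents report when a schedule invites them. Collection stops with a set $B$ of reporters known to everyone, such that either
$$\sum_{i\in B}e_i\ge N\theta \tag{3.2}$$
or $B$ contains all armed agents.

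4. If (3.2) holds, the sweep is *productive* and the tangent planes of $B$ are accepted. Otherwise every agent sets $x_i=z$ and the phase ends.

**Remark 2:** As in [1], the threshold decays geometrically. The triggering error is different: it compares the true cost with the average of the public model under $\mu$. By (3.1), any $N/\Gamma$ reports already imply (3.2). This is a span protocol, because $\mu$ is a centered Gaussian in the directions orthogonal to all accepted slopes.

We first record a known form of Grünbaum's inequality [15].

**Lemma 1:** Let $\mu$ be a log-concave probability density and $Y$ an integrable concave function. Then $\mu(Y\ge\mathbb E_\mu Y)\ge1/e$.

**Proof:** Marginals of log-concave functions are log-concave [19]. Hence $S(u)=\mu(Y\ge u)$ is log-concave in $u$. Also $\mu(S(Y)\le t)\le t$ for $0\le t\le1$, so $\mathbb E\ln S(Y)\ge-1$. Jensen's inequality gives $\ln S(\mathbb EY)\ge-1$. ∎

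For $F=\frac\omega2\|\cdot\|^2+\psi$ with $\psi$ convex, define the free energy
$$\Psi_\theta(F)=-\theta\ln\Big[\Big(\frac{\omega}{2\pi\theta}\Big)^{n/2}\int e^{-F(x)/\theta}\,dx\Big].$$

**Lemma 2:** Let $F\le f$ have this form, and let $\mu\propto e^{-F/\theta}$ have mean $z$. Then:

(a) $\min F\le\Psi_\theta(F)\le f^*+\theta\Gamma/2$;

(b) $\Psi_\theta(F)\ge\mathbb E_\mu\psi+\frac\omega2\|z\|^2$;

(c) $\min F\ge2\Psi_\theta(F)-\Psi_{4\theta}(F)$.

**Proof:** Let $y$ minimize $F$, and write
$$F(y+u)=\min F+\tfrac\omega2\|u\|^2+\chi(u).$$
Then $\chi$ is convex and nonnegative, and $\chi(0)=0$. If $U$ is a centered Gaussian with covariance $(\theta/\omega)I$, then
$$\Psi_\theta(F)-\min F=-\theta\ln\mathbb Ee^{-\chi(U)/\theta}\ge0. \tag{3.3}$$
By Assumption 1,
$$F(x^*+u)\le f(x^*+u)\le f^*+\tfrac\omega2\|u\|^2+\tfrac{\ell-\omega}2\|P_{\mathcal U}u\|^2 .$$
Gaussian integration gives $\Psi_\theta(F)\le f^*+\frac\theta2r\ln\kappa$. This proves (a).

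Let $q_w$ be the Gaussian density with mean $w$ and covariance $(\theta/\omega)I$. Since $\mu=q_0\,e^{(\Psi_\theta(F)-\psi)/\theta}$, the relative entropies satisfy
$$\Psi_\theta(F)-\mathbb E_\mu\psi=\theta\,\mathrm{KL}(\mu\|q_0)=\theta\,\mathrm{KL}(\mu\|q_z)+\tfrac\omega2\|z\|^2 .$$
Relative entropy is nonnegative, which proves (b).

Finally, convexity gives $\chi(2U)\ge2\chi(U)$. By (3.3) and the Cauchy–Schwarz inequality,
$$\Psi_{4\theta}(F)-\min F\ge-4\theta\ln\mathbb Ee^{-\chi(U)/(2\theta)}\ge-2\theta\ln\mathbb Ee^{-\chi(U)/\theta}=2\big(\Psi_\theta(F)-\min F\big).$$
This is (c). ∎

**Lemma 3:** For any schedule satisfying step 3, each phase has at most $51\Gamma$ sweeps, and the final estimates satisfy (2.2).

**Proof:** Consider a productive sweep. Let $A_i$ be the tangent plane reported by $i\in B$, and put
$$Y=\frac1N\sum_{i\in B}(A_i-\psi_i).$$
This function is concave. Since $A_i$ is affine and $z$ is the mean of $\mu$, we have $\mathbb E_\mu A_i=\phi_i(z)$. Thus $\mathbb E_\mu Y\ge\theta$ by (3.2).

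The new model satisfies $F^+\ge F+\max\{Y,0\}$. By Lemma 1,
$$\Psi_\theta(F^+)-\Psi_\theta(F)\ge-\theta\ln\mathbb E_\mu e^{-\max\{Y,0\}/\theta}\ge-\theta\ln\big(1-e^{-1}(1-e^{-1})\big)>\frac\theta4. \tag{3.4}$$

We claim that every phase starts with
$$\min F\ge f^*-12\delta. \tag{3.5}$$
This holds initially, because $\min F=f(0)-\delta_0$. Given (3.5), Lemma 2(a) confines $\Psi_\theta(F)$ to $[f^*-12\delta,\,f^*+\delta/2]$ throughout the phase. By (3.4), there are at most $50\Gamma$ productive sweeps, followed by one final sweep.

In the final sweep, (3.2) fails and every silent agent has $e_i\le\delta$. Hence $\frac1N\sum_ie_i\le\theta+\delta\le2\delta$. Lemma 2(a) and (b) give
$$f^*\le f(z)\le\Psi_\theta(F)+2\delta\le f^*+\tfrac52\delta. \tag{3.6}$$
By Lemma 2(c) and (a),
$$\min F\ge2(f^*-2\delta)-(f^*+2\delta)=f^*-6\delta .$$
This is (3.5) for the next phase.

Finally, $\delta_0\le\kappa^2\frac\omega2\|x^*\|^2$. In the last phase, (3.6) therefore gives
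$$f(z)-f^*\le5\cdot2^{-P}\delta_0\le\epsilon^2\tfrac\omega2\|x^*\|^2 .$$
Strong convexity yields (2.2). ∎

On a general graph, reports travel along a small and shallow tree. The construction follows the shallow-light trees of [20].

**Lemma 4:** $\mathcal G$ contains a rooted tree of depth at most $2D$ whose vertex set is dominating and has at most $3\gamma$ elements.

**Proof:** Take a minimum connected dominating set. Traverse a spanning tree of it by a closed walk of length $2(\gamma-1)$ from a root. Join the root by shortest paths in $\mathcal G$ to the vertices at positions $D,2D,\dots$ of the walk. This adds at most $2\gamma$ vertices. In the enlarged subgraph, every vertex is within distance $2D$ of the root. Take a breadth-first tree of that subgraph. ∎

**Theorem 1:** Under Assumption 1, the protocol solves DOP (2.1) with each of the following costs.

(a) If $\mathcal G$ is complete, then for every integer $1\le g\le N$ there is a deterministic schedule with one report per packet and
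$$T\le\big(1+51\Gamma P\lceil N/g\rceil\big)\wp,\qquad E\le N+51P(N+g\Gamma).$$(b) On any $\mathcal G$, for every integer $s\ge1$ there is a deterministic schedule with
$$T\le C(s+D)\,\Gamma P\wp\ln N,\qquad E\le CP\Big(N+\frac{N\Gamma}s+\gamma\Gamma\ln N\Big).$$
Here relay packets concatenate reports.

(c) On any $\mathcal G$, there is a randomized schedule that always achieves (2.2) by time $CD\Gamma P\wp\ln N$. Its expected number of events is at most $CP(N+\gamma\Gamma)\ln N$.

In all cases, events occur only at multiples of $\wp$, so Zeno behavior is excluded.

**Proof:** By Lemma 3, there are at most $51\Gamma P$ sweeps. It remains to bound the cost of one sweep and of initialization.

(a) Initialization takes time $\wp$ and $N$ events. Split the agents into $\lceil N/g\rceil$ groups of size at most $g$. Invite one group per slot of length $\wp$, and stop as soon as (3.2) holds. Fewer than $N/\Gamma$ reports precede the last slot used. A sweep therefore has at most $N/\Gamma+g$ events.

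(b) Call the vertices of the tree in Lemma 4 *heads*. Assign each head to itself and each other agent to an adjacent head. An *exchange* sends the heads' information to the root and back down, with every head broadcasting on the way down. It informs all agents in time $O(D\wp)$ with $O(\gamma)$ events. Initialization costs $N$ reports and one exchange.

A head with $N_u$ assigned agents splits them into at most $s$ groups of size at most $g_u=\lceil N_u/s\rceil$. Thus
$$\sum_ug_u\le N/s+3\gamma .$$
A sweep consists of passes $j=0,\dots,\lceil\log_2N\rceil$. In pass $j$, each head continues inviting its groups, one at a time. It stops when it has at least $2^j$ reports from this sweep or has no groups left. Slots of length $2\wp$ allow this with one start signal and one stop signal per head.

An exchange then distributes the reports and identifies the heads with no groups left. Collection ends if (3.2) holds or all groups have been invited. The latter occurs by the last pass. Each pass takes time $O((s+D)\wp)$ and uses $O(\gamma)$ events besides reports.

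Let $X_j$ be the total number of reports after pass $j$. Clearly $X_0\le\sum_ug_u$. A head that invites anyone in pass $j\ge1$ already has at least $2^{j-1}$ reports, and it finishes with fewer than $2^j+g_u$. Consequently,
$$X_j\le2X_{j-1}+\sum_ug_u .$$
Pass $j\ge1$ takes place only if $X_{j-1}<N/\Gamma$. A sweep therefore has at most $2N/\Gamma+N/s+3\gamma$ reports. Summing over the sweeps proves (b).

(c) Let $J=\lceil\log_2N\rceil$ and $p_j=2^{j-J}$. In each sweep, every armed agent draws an independent uniform number in $(0,1]$. It reports in the first pass $j$ for which that number is at most $p_j$. Each pass consists of one reporting slot and one exchange, and collection stops as soon as (3.2) holds.

Suppose $M\ge1$ agents are armed. Pass $0$ has at most one report in expectation. For $j\ge1$, put $p=p_{j-1}=p_j-p_{j-1}$, and let $X$ be binomial with parameters $(M,p)$. The expected number of reports in pass $j$ is at most
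$$Mp\,\mathbb P\big(\mathrm{Bin}(M-1,p)<N/\Gamma\big)=\mathbb E\big[X\,\mathbf 1_{\{X<N/\Gamma+1\}}\big]\le N/\Gamma+1 .$$
Summing over passes and sweeps, and adding the exchanges, proves (c). ∎

**Remark 3:** Theorem 1 also holds for heterogeneous time-varying delays bounded by $\wp$, because receivers can wait until the end of each slot.

### 3.2. Lower bounds

For an integer $1\le m\le N/2$, define
$$h(m)=\min\Big\{\Big\lfloor\frac r2\Big\rfloor,\ \Big\lfloor\sqrt{\frac{m(\kappa-1)}{2N}}\,\ln\frac1{2\epsilon}\Big\rfloor\Big\}.$$
Suppose $h=h(m)\ge1$. Let $v_1,\dots,v_{2h}$ be orthonormal. Let $S_1,\dots,S_{2h-1}$ be sets of $m$ agents, with $S_k\cap S_{k+1}=\emptyset$. Define
$$f_i(x)=\frac\omega2\|x\|^2-\langle v_1,x\rangle+\frac{\ell-\omega}4\sum_{k:\,i\in S_k}\langle v_k-v_{k+1},x\rangle^2. \tag{3.7}$$
We call the $k$th square *link $k$*, and the members of $S_k$ its *holders*.

The links of any one agent involve disjoint pairs of the vectors $v_k$. Hence Assumption 1 holds, even if some links are omitted. Link $k$ has no effect on a query orthogonal to $v_k$ and $v_{k+1}$.

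**Lemma 5:** For the costs (3.7), every $x$ orthogonal to $v_{h+1},\dots,v_{2h}$ satisfies $\|x-x^*\|>\epsilon\|x^*\|$.

**Proof:** Put $a=m(\ell-\omega)/(2N)$, and let $L$ be the Laplacian of the path on $2h$ vertices. Then $x^*=\sum_k\xi_kv_k$, where $(\omega I+aL)\xi=(1,0,\dots,0)^T$. The solution has the form
$$\xi_k\propto\cosh\big((2h+\tfrac12-k)\beta\big),\qquad2\cosh\beta-2=\omega/a,\quad\beta>0 .$$
Since $\beta\le\sqrt{\omega/a}$, we have $\xi_{k+h}\ge e^{-h\beta}\xi_k\ge2\epsilon\xi_k>0$ for $k\le h$. Therefore
$$\sum_{k>h}\xi_k^2\ge\frac{4\epsilon^2}{1+4\epsilon^2}\|x^*\|^2>\epsilon^2\|x^*\|^2 .\qquad∎$$

**Theorem 2:** Let $m=\lfloor N/4\rfloor$ and $h=h(m)\ge1$. Suppose a deterministic protocol on any $\mathcal G$ solves DOP (2.1) by time $T$ with $E$ events. Assume one of the following:

- it is a span protocol;
- it makes at most $Q$ queries in total on every instance, and $n\ge Q+N+r$.

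Then $T\ge h\wp$ and
$$E\ge\max\Big\{\frac N2,\ \frac h2,\ \frac{Nh^2\wp}{28\,T}\Big\}. \tag{3.8}$$
If the protocol is time-triggered, then also $E\ge Nh/7$.

**Proof:** All statements about executions concern times up to $T$. Fix two disjoint classes of $2m$ agents. Let $\mathcal P_k$ be the first class for odd $k$ and the second for even $k$. We choose the sets $S_k\subset\mathcal P_k$ in stages.

*Step 1: the induction.* Let $\mathcal X_k$ be the execution with only links $1,\dots,k-1$ present. We choose the unit vector $v_{k+1}$ orthogonal to its predecessors and such that

> (O) all queries in $\mathcal X_k$, and all its estimates at time $T$, are orthogonal to $v_{k+1}$.

For a span protocol this is automatic. In the other case, the dimension bound leaves room for such a vector.

We also construct times $0=t_1\le t_2\le\cdots$, possibly infinite, such that

> (I) in $\mathcal X_k$, all queries by agents of $\mathcal P_k$ before $t_k$ are orthogonal to $v_k$.

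By (O) and (I), giving link $k$ to any subset of $\mathcal P_k$ leaves the execution unchanged before $t_k$.

For each $i\in\mathcal P_k$, run two copies of agent $i$, one with link $k$ and one without. Feed both with the packets that $i$ receives in $\mathcal X_k$. Let $a_i$ be the first time in $[t_k,T]$ at which either copy broadcasts, with $a_i=\infty$ if there is none.

Suppose we choose $u\ge t_k$ and $S_k$ so that $a_i\ge u$ for all $i\in S_k$. Both copies of every holder are then silent on $[t_k,u)$. Induction over intervals of length $\wp$ shows that $\mathcal X_k$ and $\mathcal X_{k+1}$ have the same broadcasts before $u$. They therefore have the same receptions before
$$t_{k+1}:=u+\wp .$$
Before $t_{k+1}$, each holder behaves as its copy with the link, and every other agent behaves as in $\mathcal X_k$. The class $\mathcal P_{k+1}$ contains no holder of link $k$, so (O) gives (I) for $k+1$. Thus later links change nothing before $t_{k+1}$.

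*Step 2: the first $h$ stages must finish.* Suppose $t_{k+1}>T$ for some $k\le h$. An agent outside $S_k$ then has the same estimate at time $T$ in $\mathcal X_k,\dots,\mathcal X_{2h}$. By (O), this estimate is orthogonal to $v_{k+1},\dots,v_{2h}$. This contradicts (2.2) by Lemma 5. Hence
$$t_{h+1}\le T \tag{3.9}$$
for every permitted sequence of choices. Each stage lasts at least $\wp$, so $T\ge h\wp$.

*Step 3: each stage is crowded or slow.* Put
$$g=1+\Big\lfloor\frac{mh\wp}{2T}\Big\rfloor\le m,\qquad J=\Big\lfloor\frac{m-1}{g-1}\Big\rfloor,$$
with $J=\infty$ if $g=1$. Examine the first $J$ consecutive half-open windows of length $\wp$ starting at $t_k$.

Suppose one of them contains $a_i$ for at least $g$ agents. Let $[u,u+\wp)$ be the first such window, and select $g$ of these agents. Make a selected agent a holder exactly when its copy with the link broadcasts at $a_i$. At most $m-g$ agents have $a_i<u$, so at least $m$ unselected agents have $a_i\ge u$. Use them to complete $S_k$ to size $m$. By Step 1, all $g$ selected agents broadcast in $[t_k,t_{k+1})$. Call this stage *crowded*.

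Otherwise put $u=t_k+J\wp$. At most $m-1$ agents have $a_i<u$, so $S_k$ can be chosen among the others. The stage lasts $(J+1)\wp\ge2T/h$. For $g\ge2$ this follows from $(J+1)(g-1)\ge m$, and for $g=1$ the length is infinite. Call this stage *slow*.

By (3.9), at most $h/2$ of the first $h$ stages are slow. Therefore $E\ge gh/2$. Since $m\ge N/7$, this gives the last two terms of (3.8).

*Step 4: time-triggered protocols.* Here both copies of an agent broadcast at the same times. Choose as holders the $m$ agents with the largest $a_i$, and let $u$ be the least of their times. The other $m$ agents of $\mathcal P_k$ broadcast in $[t_k,u]$. By (3.9), $E\ge mh\ge Nh/7$.

*Step 5: half of the agents must speak.* Consider instead the costs
$$f_i(x)=\tfrac\omega2\|x\|^2-b_i\langle v_1,x\rangle,\qquad b_i\in\{0,1\}.$$
Leave $b_i$ undecided while agent $i$ would be silent under both values. As soon as one value would make it broadcast, assign that value. The packets sent never depend on the undecided values.

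If $E<N/2$, more than $N/2$ values remain undecided at time $T$. More than $N/4$ of them belong to agents other than agent 1. Setting these all to $0$ or all to $1$ gives two instances that agent 1 cannot distinguish. Their minimizers have norm at most $1/\omega$ and are more than $1/(4\omega)$ apart. Since $2\epsilon<1/4$, condition (2.2) fails for one of them. ∎

The graph imposes two further costs.

**Theorem 3:** If a deterministic span protocol solves DOP (2.1) by time $T$ with $E$ events, then
$$T\ge h(1)D\wp/2,\qquad E\ge h(1)\gamma .$$

**Proof:** Assume $h=h(1)\ge1$. Use (3.7) with fixed orthonormal vectors and single holders $S_k=\{j_k\}$. Say that an agent *knows* $v_k$ if its known subspace is not orthogonal to $v_k$. Choose $j_1$ arbitrarily and put $t_1=0$.

Given links $1,\dots,k$, consider their execution. Let $t_{k+1}$ be the first time at which all agents other than $j_k$ know $v_{k+1}$. Let $j_{k+1}\ne j_k$ be an agent that learns it last. If such an agent never learns it, choose that agent and put $t_{k+1}=\infty$.

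Link $k+1$ has no effect before $t_{k+1}$. Inductively, neither do the later links, and nobody knows any of $v_{k+2},\dots,v_{2h}$ before then. If $t_{k+1}>T$ for some $k\le h$, the estimate of $j_{k+1}$ violates (2.2) by Lemma 5. Hence $t_{h+1}\le T$.

Fix $k\le h$. Nobody knows $v_{k+1}$ before $t_k$, and agents other than $j_k$ can first learn it only from a packet. The agents that broadcast during $[t_k,t_{k+1})$ while knowing $v_{k+1}$ therefore form a connected dominating set. This interval contains at least $\gamma$ events. Some agent is at distance at least $D/2$ from $j_k$, so the interval has length at least $D\wp/2$. Summing over $k\le h$ completes the proof. ∎

### 3.3. The trade-off between time and events

Let $E^*(T)$ be the least $E$ for which some deterministic span protocol solves DOP (2.1) by time $T$.

**Theorem 4:** Let $N\ge4$ and $\epsilon\le1/10$, and let Assumption 1 hold. Suppose that $\kappa\ge Nr^2$, or that $\mathcal G$ is complete and $\kappa\ge2r^2$. Then:

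(a) No deterministic span protocol solves DOP (2.1) by a time $T<c\,rD\wp$.

(b) For every $T\ge C\Lambda^3rD\wp$,
$$c\Big(N+r\gamma+\frac{Nr^2\wp}T\Big)\le E^*(T)\le C\Lambda^5\Big(N+r\gamma+\frac{Nr^2\wp}T\Big). \tag{3.10}$$

(c) For the same deadlines, the optimal number of events among deterministic time-triggered span protocols lies between $cNr$ and $C\Lambda^2Nr$.

**Proof:** If $\kappa\ge Nr^2$, then $h(1)=h(\lfloor N/4\rfloor)=\lfloor r/2\rfloor\ge r/3$. Theorems 2 and 3 give all the lower bounds. If $\mathcal G$ is complete and $\kappa\ge2r^2$, then $h(\lfloor N/4\rfloor)=\lfloor r/2\rfloor$ and $\gamma=D=1$, so Theorem 2 suffices.

For the upper bound in (b), note that $\Gamma\le r\Lambda$ and $P\le C\Lambda$. Apply Theorem 1(b) with
$$s=\Big\lfloor\frac{cT}{r\Lambda^3\wp}\Big\rfloor\ge D .$$

For the upper bound in (c), let every agent report in every sweep, followed by one exchange, and ignore the reports of unarmed agents. Pad the execution to $\lceil51\Gamma P\rceil$ sweeps. This schedule is fixed in advance, and each sweep uses $O(N)$ events and time $O(D\wp)$. ∎

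**Remark 4:** Theorem 2 also has a sharp consequence when the intrinsic dimension is unrestricted. Let $\kappa\ge15$ and $\epsilon\le1/\kappa$, and put $K=\sqrt\kappa\ln(1/\epsilon)$. On a complete graph, periodic communication with Nesterov's method [13] uses time $O(K\wp)$ and $O(NK)$ events. By (3.8), every deterministic span protocol finishing by time $sK\wp$ needs at least $cNK/s$ events in the worst case. Thus a deterministic trigger cannot save more than a constant factor while keeping the optimal order of running time.

## 4. An example

Take $r$ mutually adjacent hubs, and attach $r^2-1$ leaves to each. Then $N=r^3$, $\gamma=r$ and $D=3$. Let $\kappa=r^5$ and $\epsilon=1/10$. Theorems 1 and 4 give the following orders, with logarithmic factors omitted in both columns.

| Protocol class | Deadline | Worst-case events |
|---|---|---|
| Deterministic, time-triggered | any feasible deadline | $r^4$ |
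| Deterministic, event-triggered | $r\wp$ | $r^4$ |
| Deterministic, event-triggered | $r^{3/2}\wp$ | $r^{7/2}$ |
| Deterministic, event-triggered | $r^2\wp$ or longer | $r^3$ |
| Randomized schedule | $r\wp$ | at most $r^3$ in expectation |

For a fixed deadline, the delay has three regimes on this graph, up to logarithms. Below $T/r^2$, it does not affect the order of the event count. Between $T/r^2$ and $T/r$, the optimal count grows linearly with $\wp$. Above $T/r$, the deadline cannot be met.

By contrast, a graph of maximum degree $d$ has $\gamma\ge N/(d+1)$. Under the hypotheses of Theorem 4, deterministic triggering on bounded-degree graphs therefore saves at most logarithmic factors in the worst case, however much time is allowed.

## 5. Conclusions

For costs of intrinsic dimension $r$ and condition number $\kappa\ge Nr^2$, we determined the event complexity of deterministic span protocols under delay on every connected graph, up to logarithmic factors. The gain over time-triggered communication is $\min\{r,N/\gamma,T/(r\wp)\}$. The three terms are imposed by the costs, the graph and the delay, respectively. Randomizing who speaks first removes the third.

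Three limitations remain. The full trade-off for $\kappa\ll r^2$ is open. On general graphs our relays concatenate reports, so we count events rather than bits. Finally, the protocol uses exact expectations under a log-concave density, and we have not bounded its local computation.
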